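# The Price of Poor Smoothness for Stationary Points in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the error of privately finding a stationary point of a non-convex Lipschitz loss depends on its smoothness, measured by the scale-free parameter $\kappa=L_1F_0/L_0^2$. On the line, we determine the optimal $(\varepsilon,\delta)$-differentially private rate up to constants. For $\kappa\ge 1/\delta\ge n^2$ it is $\Theta\big(\min\big\{1,\frac{\log\log\kappa+\log(1/\delta)}{n\varepsilon}\big\}\big)$. In every dimension $d\ge2$ the dependence is exponentially worse: we prove a lower bound of $\Omega\big(\min\big\{1,\frac{\sqrt d}{n\varepsilon}\big[\frac{\log\kappa}{\log d}\big]^{1/3}\big\}\big)$ for $\kappa\ge\mathrm{poly}(d)$, even when $\delta=n^{-2}$. The number of samples needed for constant accuracy therefore jumps from $\Theta(\log\log\kappa)$ on the line to $(\log\kappa)^{\Theta(1)}$ in the plane.

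## 1 Introduction

A small gradient is the usual goal when a non-convex model is trained under differential privacy (DP). Arora, Bassily, González, Guzmán, Menart and Ullah [ABG+23] studied this goal for $L_0$-Lipschitz, $L_1$-smooth losses with initial suboptimality $F_0$. In units of $L_0$, and ignoring logarithms, their algorithm has leading error $\kappa^{1/3}(\sqrt d/n\varepsilon)^{2/3}$, where $\kappa=L_1F_0/L_0^2$. Their lower bound is $\sqrt d/(n\varepsilon)$, and they point out that it holds at every level of smoothness.

Later work has concentrated on the gap in $n$ and $d$. We consider the remaining parameter. *Does the private problem become harder as $\kappa$ grows, and how quickly?*

Roughly, $\log\kappa$ is the number of digits to which a stationary point must be located. Under pure DP every digit has a cost. Under approximate DP digits can be almost free: a median among $\kappa$ values costs only a function of $\log^*\kappa$. We show that non-convex stationarity is harder than the median, and that the answer changes between dimensions one and two.

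### 1.1 Contributions

Table 1 summarizes the results.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Convex, $d=1$ | $2^{O(\log^*\kappa)}$, via [BNS13] | $\Omega(\log^*\kappa)$, via [BNSV15, ALMM19] |
| Non-convex, $d=1$ | $O(\log\log\kappa)$ (Thm. 1) | $\Omega(\log\log\kappa)$ (Thm. 2) |
| Non-convex, $d\ge2$ | $O(d\log\kappa)$ (Lemma 1, folklore) | $\Omega\big(\sqrt d\,[\log\kappa/\log d]^{1/3}\big)$ (Thm. 3) |

*Table 1: Samples needed for a small constant empirical gradient, with constant $\varepsilon$, polynomially small $\delta$ and $\kappa\ge\mathrm{poly}(d)$.*

Our first results give the optimal rate on the line and an efficient algorithm with doubly logarithmic dependence on $\kappa$. They separate non-convex from convex losses. They also show that, even without privacy, constant population stationarity on the line takes $\Theta(\log\log\kappa)$ samples.

Our main result is the lower bound for $d\ge2$. It multiplies the known $\sqrt d/(n\varepsilon)$ barrier by a power of $\log\kappa$, so no doubly logarithmic algorithm exists beyond the line.

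For $d\ge2$ we do not determine the exponent of $\log\kappa$, which lies in $[1/3,1]$. Our lower bounds also concern large $\kappa$, and do not settle the regime $\kappa=O(1)$.

### 1.2 Our Techniques

On the line, we run bisection on the derivative. Its sign at a query point is either unaffected by any single user, or the point is already nearly stationary. So only the stopping time has to be privatized. For the lower bound, every user sees most digits of the minimizer, but a small sample misses some digit entirely.

This algorithm shows what a stronger lower bound must overcome. Fingerprinting arguments interpolate between datasets with different solutions. Interpolating between two wells creates a flat region between them, and that region consists of easy solutions.

In the plane we move a well one coordinate at a time, so that the flat region is a segment. We cover the line containing it with a sawtooth and put a smaller copy of the whole instance in every tooth. These lines are hidden among many decoys, so a private algorithm can use only a line to which the wells currently point. Its choice of tooth then reveals information about the data at every scale, and a fingerprinting argument adds these leaks up.

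### 1.3 Related Work

The $2/3$ rate is due to [ABG+23] and Tran and Cutkosky [TC22]. Lowy, Ullman and Wright [LUW24] improve it when $d<n\varepsilon$, and Kornowski, Liu and Talwar [KLT24] treat non-smooth losses. These bounds are polynomial in the smoothness or in the inverse stationarity radius. The selection lower bound of [GLOT23] concerns non-convex excess risk rather than stationarity. For polynomially small $\delta$, the only growth in $\kappa$ that we can extract from earlier lower bounds is the $\log^*$ of the interior point problem [BNSV15, ALMM19].

For convex losses on the line, $-|F'|$ is quasi-concave, so the optimizer of [BNS13] applies. Without privacy, convex losses need no smoothness on the line [FSS+19] or in any fixed dimension [ADS26]. A jump between dimensions one and two is known for *oracle* complexity [Vav93, HZ23], whereas our algorithms see each loss in full.

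Several of our tools are borrowed. Random probing followed by bisection appears in [CBS23]. Paying only for the first ambiguous sign is the idea behind BetweenThresholds [BSU17]. Fingerprinting and the arcsine prior come from [Tar03, BUV14], and the Beta prior for selection comes from [SU17]. To our knowledge, the hard instances are new.

## 2 Preliminaries

We follow the notation of [ABG+23]. Each loss $f(\cdot;x):\mathbb R^d\to\mathbb R$ is $L_0$-Lipschitz and $L_1$-smooth. The empirical and population risks are $F(w;S)$ and $F(w;\mathcal D)$. The risk under discussion satisfies $F(0)-\inf F\le F_0$. The three constants are known to the algorithm, and $\kappa\ge4$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ differing in one user's data. Integrating over level sets gives, for $0\le\Psi\le M$,

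$$\mathbb E\,\Psi(\mathcal A(S))\le e^\varepsilon\,\mathbb E\,\Psi(\mathcal A(S'))+\delta M.\tag{1}$$

We assume $0<\varepsilon\le1$ and $0<\delta\le n^{-2}$.

**Minimax rate.** Let $\alpha^*_d$ be the optimal worst-case value of $\mathbb E\|\nabla F(\mathcal A(S);S)\|/L_0$. Rescaling $f(w)$ to $c_1f(c_2w)$ shows that $\alpha^*_d$ depends on $L_0,L_1,F_0$ only through $\kappa$, and is non-decreasing in $\kappa$. Our hard data domains include a *dummy* point with zero loss. We write $S^{(i)}$ for $S$ with user $i$ replaced by the dummy.

The following facts are standard, and are proved in Appendix A.

**Lemma 1.** $\alpha_d^*=O\big(d\log(n\kappa)/(n\varepsilon)\big)$.

**Lemma 2.** *Let $N\le n\varepsilon$. If every $(1,e/N^2)$-DP algorithm on $N$ points has worst-case normalized error at least $c$, then $\alpha^*_d\ge cN/(2n\varepsilon)$.*

## 3 Stationary Points on the Line

### 3.1 Efficient Algorithm with Doubly Logarithmic Rate

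We normalize $L_0=1$ and regard zero as positive.

> **Algorithm 1: Private Bisection**
>
> **Input:** dataset $S$, tolerance $\gamma\ge1/n$.
>
> 1. Set $R=2nF_0$, $T_1=\lceil8n\ln n\rceil$, $T=T_1+\lceil\log_2(4n^2\kappa)\rceil$ and $\Lambda=\frac8{n\varepsilon}\ln\frac{T+1}\delta$.
> 2. Draw probes $w_1,\dots,w_{T_1}$ uniformly from $[-R,R]$. Draw $\zeta_0\sim\mathrm{Lap}(\frac4{n\varepsilon})$.
> 3. For $t=1,\dots,T$:
>    - If $t>T_1$, let $w_t$ be the next midpoint in the bisection started from the first probe of each recorded sign. If all probes had the same sign, let $w_t=0$.
>    - Draw $\zeta_t\sim\mathrm{Lap}(\frac8{n\varepsilon})$. If $|F'(w_t;S)|+\zeta_t\le2\gamma+2\Lambda+\zeta_0$, return $\bar w=w_t$.
>    - Record the exact sign of $F'(w_t;S)$.
> 4. Return $\bar w=0$.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. With $\gamma=1/n$,*

$$\mathbb E|F'(\bar w;S)|=O\Big(\frac{\log\log\kappa+\log(1/\delta)}{n\varepsilon}\Big).$$

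*With $S\sim\mathcal D^n$ and $\gamma=\sqrt{2\ln(2Tn)/n}$, the same bound plus $O\big(\sqrt{\log(n\log\kappa)/n}\big)$ holds for $\mathbb E|F'(\bar w;\mathcal D)|$.*

### 3.2 Lower Bound

**Theorem 2.** *There are constants $c,C>0$ such that, for $\kappa\ge n\ge C$,*

$$\alpha_1^*=\Theta\Big(\min\Big\{1,\ \frac{\log\kappa}{n\varepsilon},\ \frac{\log\log\kappa+\log(1/\delta)}{n\varepsilon}\Big\}\Big).$$

*Moreover, every estimator, private or not, that uses at most $c\log\log\kappa$ samples has $\mathbb E|F'(\bar w;\mathcal D)|\ge L_0/2$ on some instance.*

Both theorems are proved in Appendix A.

## 4 Stationary Points in Higher Dimension

**Theorem 3.** *There is a constant $C$ such that, for all $d\ge2$, $\kappa\ge d^C$ and $n\ge C$,*

$$\alpha^*_d=\Omega\Big(\min\Big\{1,\ \frac{\sqrt d}{n\varepsilon}\Big[\frac{\log\kappa}{\log d}\Big]^{1/3}\Big\}\Big).$$

### 4.1 The Hard Instance

We use $m$ planar blocks and $N\ge Q\sqrt m$ users, where $Q=10^6$. Set

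$$D=\Big\lceil\frac{(640N)^2}m\Big\rceil,\qquad b=\Big\lceil\frac{QN}{\sqrt m}\Big\rceil,\qquad W=\Big(QmD\binom{N+b}b\Big)^2.$$

**One scale.** Let $P=\{2,4,\dots,2W\}$ be the set of *positions*, and let $\Gamma=\{2,3,\dots,2W\}^2$. For $H\subseteq P$, put $\psi_H(u)=\max\{0,1-\mathrm{dist}(u,H)\}$. The sawtooth is $\sigma=1-\psi_P$.

A *record* specifies, for each coordinate $\ell\in\{1,2\}$, a set $H_\ell\subseteq P$ and a *signpost* $a_\ell\in H_\ell$. For $p\in H_\ell$, we say that it *holds* the position $p$ and the line $\{u_\ell=p\}$. Write $\ell'=3-\ell$. A record and a *type* $s\in\{\pm1\}^2$ define

$$g(u)=\sum_{\ell=1}^2s_\ell\Big[|u_\ell-a_\ell|-8\psi_{H_\ell}(u_\ell)+4\psi_{H_{\ell'}}(u_{\ell'})\,\sigma(u_\ell)\Big].$$

**Recursion.** Take a tree of depth $D$ in which each internal node $\nu$ has a child $\nu c$ for every $c\in\Gamma$. The root has type $(1,1)$. If $\nu$ has type $s$, then $\nu c$ has type $((-1)^{c_1}s_1,(-1)^{c_2}s_2)$. Put

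$$r_0=\frac{e^{-200}}8,\qquad\theta=\frac{r_0}{300W},\qquad\chi(r)=\min\Big\{1,\max\Big\{0,\frac1{200}\ln\frac1{8r}\Big\}\Big\}.$$

Thus $\chi=1$ on $[0,r_0]$, $\chi=0$ beyond $1/8$, and $|\chi'(r)|\le1/(200r)$.

Given a record at every node, let $h_\nu=g_\nu$ at the leaves. At internal nodes let

$$h_\nu(u)=g_\nu(u)+\sum_c\chi(\|u-c\|)\Big[g_\nu(c)+\theta\,h_{\nu c}\Big(\frac{u-c}\theta\Big)-g_\nu(u)\Big].\tag{2}$$

The sum is over the points $c\in\Gamma$ that lie on a line held by the record at $\nu$.

A data point $x$ consists of a record for every node of $m$ such trees. Let $\rho_0=r_0/1000$. Let $f_j(\cdot;x)$ be the root function $h$ of tree $j$, averaged over a disc of radius $\rho=\rho_0\theta^D$. The loss is

$$f(w;x)=\frac1{\sqrt m}\sum_{j=1}^mf_j(w^{(j)};x),\qquad w^{(j)}\in\mathbb R^2.$$

We write $F_j$ for the empirical risk of $f_j$.

**The random dataset.** The records are drawn as follows, independently at every node.

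1. In each coordinate $\ell$, choose distinct positions $p_\ell^0,p_\ell^1$ uniformly. These are *planted*, and every user holds them.
2. Every other position $p$ draws $q_p\sim\mathrm{Beta}(1,b)$. Each user holds $p$ independently with probability $q_p$.
3. Draw $k\in\{0,\dots,3N\}$ from the law $\mu$ below. Draw a *clock* $\tau\in\{0,1,2,3\}^N$ uniformly among vectors with sum $|\tau|=k$ whose entries differ by at most one.
4. According to whether $\tau_i=0,1,2,3$, user $i$ has signposts $(p_1^0,p_2^0)$, $(p_1^1,p_2^0)$, $(p_1^1,p_2^1)$ or $(p_1^0,p_2^1)$.

Here $\mu$ is any law with

$$\mu_{lN+r}\ge\frac1{20\sqrt{(r+1)(N-r+1)}}\quad(0\le l\le2,\ 0\le r\le N),\qquad\mu_0,\mu_N,\mu_{2N},\mu_{3N}\ge\frac18.\tag{3}$$

Such a law exists because the first family of bounds sums to at most $3\pi/20<1/2$.

A position or line is *announced* if it is some user's signpost. Every user holds every announced line. At each node, at least one coordinate has only one announced position. A *tooth* is a point of $\Gamma$ on an announced line.

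**Reading an output.** A point $w^{(j)}$ defines a data-independent walk down tree $j$. Start at the root with $w_\nu=w^{(j)}$. If $\|w_\nu-c\|<3r_0/4$ for some $c\in\Gamma$, move to $\nu c$ and set $w_{\nu c}=(w_\nu-c)/\theta$. Otherwise stop.

The walk *exits* at the first internal node where it stops or uses a point $c$ that is not a tooth. At the exit node $\nu$, a position $p$ in coordinate $\ell$ is *nearby* if it is unannounced and $|p-w_{\nu,\ell}|<2$. Each coordinate has at most two nearby positions. Let $\varphi_j$ be the fraction of users who hold a nearby position, with $\varphi_j=0$ if the walk does not exit.

### 4.2 Lower Bound

The proof rests on four lemmas, which are proved in Appendix B.

**Lemma 3 (Regularity).** *The instance has $L_0=26$ and $\log\kappa=O\big((N/\sqrt m)^3\log(2m)\big)$.*

**Lemma 4 (Gradient at an exit).** *If the walk of $w^{(j)}$ exits, then $\|\nabla F_j(w^{(j)};S)\|\ge\frac14-27\varphi_j$.*

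In the next two lemmas, the walks are those of $\bar w=\mathcal A(S)$ for a $(1,\delta')$-DP algorithm $\mathcal A$, where $\delta'=e/N^2$.

**Lemma 5 (Fingerprinting).** *The expected fraction of the $m$ walks that exit is at least $1/16$.*

**Lemma 6 (Selection).** $\frac1m\sum_j\mathbb E\varphi_j\le45/Q$.

*Proof of Theorem 3.* By Cauchy–Schwarz and Lemmas 4–6,

$$\mathbb E\|\nabla F(\bar w;S)\|\ge\frac1m\sum_j\mathbb E\|\nabla F_j(\bar w^{(j)};S)\|\ge\frac1{64}-\frac{27\cdot45}Q\ge\frac1{128}.$$

We may assume $n\varepsilon\ge2Q$, increasing $\varepsilon$ if necessary. Choose

$$m=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\Big(\frac{n\varepsilon}{2Q}\Big)^2\Big\rfloor\Big\},\qquad N=\Big\lfloor\min\Big\{n\varepsilon,\ c\sqrt m\Big[\frac{\log\kappa}{\log d}\Big]^{1/3}\Big\}\Big\rfloor,$$

and let the loss ignore the other $d-2m$ coordinates. For small $c$, Lemma 3 shows that the instance has parameter at most $\kappa$. For large $C$, we have $N\ge Q\sqrt m$.

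Lemma 2 now gives $\alpha^*_d=\Omega(N/(n\varepsilon))$. This is the claimed bound when $m=\lfloor d/2\rfloor$. Otherwise $N=\Omega(n\varepsilon)$, and the bound is a constant. ∎

**Challenges for a tight exponent.** The construction needs about $N^2/m$ levels for fingerprinting, and about $N/\sqrt m$ digits per level to hide its lines. Their product gives the exponent $1/3$. Improving it by this method would require different levels to share the digits used for hiding. In the other direction, we know of no algorithm in the plane that uses $o(\log\kappa)$ samples.

## A Missing Results for Sections 2 and 3

### A.1 Standard Lemmas

*Proof of Lemma 1.* A minimizer of $F(w;S)+\frac{L_0}n\|w\|$ has norm at most $nF_0/L_0$ and is $(L_0/n)$-stationary. The ball of that radius has an $\frac{L_0}{nL_1}$-net $\mathcal C$ of size at most $(1+2n^2\kappa)^d$. The score $\|\nabla F(w;S)\|$ has sensitivity $\Delta=2L_0/n$. The exponential mechanism [MT07] is $\varepsilon$-DP, and its expected score is within $2\Delta(1+\ln|\mathcal C|)/\varepsilon$ of the minimum over $\mathcal C$. ∎

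*Proof of Lemma 2.* Repeat each of the $N$ points $k=\lfloor1/\varepsilon\rfloor$ times, and pad with dummies to size $n$. By group privacy, running an $(\varepsilon,\delta)$-DP algorithm on the result is $(1,ek\delta)$-DP, and $ek\delta\le e/N^2$. The risk is multiplied by $kN/n\in[N/(2n\varepsilon),1]$. ∎

### A.2 Private Bisection

*Proof of Theorem 1.* With probability at least $1-\delta$, all $|\zeta_t|\le\Lambda$. On this event, the algorithm stops no later than the first query with $|F'(w_t;S)|\le2\gamma$. Any query at which it stops has $|F'(w_t;S)|\le2\gamma+4\Lambda$.

*Privacy.* Fix the probes and neighbors $S,S'$, and consider the two query sequences with stopping disabled. They agree up to and including the first time $t^*$ at which the recorded signs differ.

Up to that time, the algorithm is AboveThreshold on a fixed list of queries of sensitivity $\Delta=2/n$. With threshold noise $\mathrm{Lap}(2\Delta/\varepsilon)$ and query noise $\mathrm{Lap}(4\Delta/\varepsilon)$, its stopping index is $\varepsilon$-DP [DR14, Theorem 3.23]. If there is no such $t^*$, we are done. Otherwise $|F'(w_{t^*};S)|\le2/n\le2\gamma$, so the algorithm passes $t^*$ with probability at most $\delta$. Hence

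$$\mathbb P_S[\bar w\in E]\le\mathbb P_S[\bar w\in E,\text{ stop by }t^*]+\delta\le e^\varepsilon\,\mathbb P_{S'}[\bar w\in E]+\delta.$$

*Empirical accuracy.* The mean of $F'$ over $[0,R]$ is at least $-1/(2n)$, and $F'\le1$. So $F'\ge-1/n$ on at least a $1/(4n)$ fraction of $[0,R]$. Likewise, $F'\le1/n$ on at least that fraction of $[-R,0]$. With probability at least $1-2/n$, the probes hit both sets.

In that case, either some probe has $|F'|\le1/n$, or two probes have opposite signs. In the latter case, bisection reaches two queries of opposite signs within distance $1/(nL_1)$. Either way, the query sequence contains a point with $|F'|\le1/n$. The expected error is therefore at most $2\gamma+4\Lambda+\delta+2/n$, which gives the bound.

*Population accuracy.* Consider the query sequence generated by the signs of $F'(\cdot;\mathcal D)$. It is independent of $S$. By the argument above, it contains a point with $|F'(\cdot;\mathcal D)|\le\gamma$ with probability at least $1-2/n$. By Hoeffding's inequality, with probability at least $1-1/n$ the empirical and population derivatives differ by at most $\gamma$ along the whole sequence.

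On these events the algorithm follows this sequence and stops no later than the first such point. The population error is then at most $3\gamma+4\Lambda$. The failure events add at most $\delta+3/n$. ∎

### A.3 Lower Bound on the Line

*Proof of Theorem 2.* The upper bound follows from Lemma 1 and Theorem 1. We prove two lower bounds whose maximum matches it.

*The $\log\log\kappa$ term.* Take $N\ge8$ users and $K=4\cdot100^N$. Draw a uniform $K$-bit integer $z$. Each user sees each bit of $z$ independently with probability $0.99$.

For an integer $y\in[0,2^K)$, consider the most significant bit, among those seen by user $i$, at which $y$ and $z$ differ. Set $g_i(y)=1$ if that bit of $y$ is one, $g_i(y)=-1$ if it is zero, and $g_i(y)=0$ if there is no such bit. Set $g_i=-1$ at negative integers and $g_i=1$ at integers $y\ge2^K$. Interpolate linearly, and let the loss be $\int_0^wg_i$. Then $L_0=1$, $L_1=2$ and $F_0\le2^K$.

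For an integer $y\ne z$ in $[0,2^K)$, we have $g_i(y)=\mathrm{sgn}(y-z)$ whenever user $i$ sees the leading bit at which they differ. So for fixed $w$ and $z$ with $|w-z|\ge1$,

$$\mathbb P[g_i(w)\ne\mathrm{sgn}(w-z)]\le0.02.\tag{4}$$

The number $U$ of bits seen by nobody is $\mathrm{Bin}(K,100^{-N})$, and these bits are uniform given the data. Every estimator therefore satisfies

$$\mathbb P[|\bar w-z|<1]\le2\,\mathbb E\,2^{-U}\le2e^{-2}<0.28.$$

Together with (4), this gives $\mathbb E|F'(\bar w;\mathcal D)|\ge0.72\cdot0.96>1/2$, which is the non-private claim.

Now let $\mathcal A$ be $(1,e/N^2)$-DP. Given $z$, the output $\mathcal A(S^{(i)})$ is independent of user $i$. By (4) and privacy,

$$\mathbb P\big[|\bar w-z|\ge1,\ g_i(\bar w)\ne\mathrm{sgn}(\bar w-z)\big]\le0.02e+e/64<0.1.$$

Hence $\mathbb E|F'(\bar w;S)|\ge0.72-0.2>1/2$. We may assume $n\varepsilon\ge8$ by increasing $\varepsilon$. Lemma 2 with $N=\lfloor\min\{n\varepsilon,c\log\log\kappa\}\rfloor$ gives $\alpha_1^*=\Omega(\min\{1,\log\log\kappa/(n\varepsilon)\})$.

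*The packing term.* Let $M=\lfloor\kappa/2\rfloor$. For $1\le j\le M$, let $S_j$ consist of $n-k$ dummies and $k$ copies of a loss whose derivative is $w-2j$ clipped to $[-1,1]$. Then $|F'(w;S_j)|=k/n$ outside $I_j=(2j-1,2j+1)$.

On the all-dummy dataset, some $I_j$ receives probability at most $1/M$. Since $k\delta\le\sqrt\delta$, group privacy gives $\mathbb P[\mathcal A(S_j)\in I_j]\le e^{k\varepsilon}(1/M+\sqrt\delta)$. This is at most $1/2$ for

$$k=\min\Big\{n,\Big\lfloor\tfrac1\varepsilon\ln\big(\tfrac14\min\{M,\delta^{-1/2}\}\big)\Big\rfloor\Big\}.$$

Thus $\alpha_1^*\ge k/(2n)$. ∎

## B Missing Results for Higher Dimension

### B.1 Geometry of the Instance

All derivative identities hold almost everywhere. Since $\psi_H'=-\sigma'$ where $\psi_H>0$,

$$s_\ell\,\partial_\ell g(u)=\mathrm{sgn}(u_\ell-a_\ell)+M_\ell(u)\,\sigma'(u_\ell),\tag{5}$$

where

$$M_\ell(u)=4\psi_{H_{\ell'}}(u_{\ell'})+\mathbf 1\{\psi_{H_\ell}(u_\ell)>0\}\big(8-4s_1s_2\,\sigma(u_{\ell'})\big).$$

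Thus $0\le M_\ell\le16$ and $\|\nabla g\|\le25$. Also $M_\ell\ge4$ when $\psi_{H_\ell}(u_\ell)>0$. Finally,

$$s_\ell\partial_\ell g\le-1\ \text{ for }u_\ell<2,\qquad s_\ell\partial_\ell g\ge1\ \text{ for }u_\ell>2W.\tag{6}$$

Write $v_s(u)=(s_1u_1,s_2u_2)/\|u\|$. We need three estimates.

*Far from the grid.* By (5) and (6), $u_\ell s_\ell\partial_\ell g\ge|u_\ell|-36W$. Also $|g(u)|\le\|u\|_1+4W+16$. So for $\|u\|\ge150W$,

$$\langle\nabla g(u),v_s(u)\rangle\ge\tfrac12,\qquad|g(u)|\le2\|u\|.\tag{7}$$

In this region $h_\nu=g_\nu$ at every node.

*Near a grid point on a held line.* Let $c\in\Gamma$ lie on a held line, and let $t$ be the type of $\nu c$. For $\|u-c\|_\infty\le1/2$, we have $M_1,M_2\ge2$ and $\sigma'(u_\ell)=(-1)^{c_\ell}\mathrm{sgn}(u_\ell-c_\ell)$. So (5) gives

$$\langle\nabla g_\nu(u),v_t(u-c)\rangle\ge1.\tag{8}$$

*Gluing.* Suppose also that $r=\|u-c\|\ge r_0/2$. Then $r/\theta\ge150W$, so (7) applies to the child, and the bracket in (2) has absolute value at most $27r$. Hence $\nabla h_\nu(u)$ is a convex combination of $\nabla g_\nu(u)$ and $\nabla g_{\nu c}((u-c)/\theta)$, plus a vector of norm at most $27/200$. By (7) and (8),

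$$\langle\nabla h_\nu(u),v_t(u-c)\rangle\ge\tfrac13,\qquad\|\nabla h_\nu(u)\|\le26.\tag{9}$$

For $r<r_0$ we have instead

$$\nabla h_\nu(u)=\nabla h_{\nu c}\big((u-c)/\theta\big).\tag{10}$$

*Proof of Lemma 3.* By (9), (10) and induction from the leaves, every $h_\nu$ is $26$-Lipschitz. Averaging over a disc of radius $\rho$ keeps this constant and makes the function $O(1/\rho)$-smooth.

At the root, $g\ge-16$, $g(0)=O(W)$ and $|h-g|=O(1)$. Therefore $L_0=26$, $L_1=O(1/(\rho\sqrt m))$ and $F_0=O(W\sqrt m)$. It follows that $\log\kappa=O(D\log W)$.

Finally, $D=O(N^2/m)$ and $\binom{N+b}b\le(e(1+\sqrt m))^b$. Hence $\log W=O\big((N/\sqrt m)\log(2m)\big)$. ∎

*Proof of Lemma 4.* Let $\nu$ be the exit node, and write $w=w_\nu$. Every earlier step of the walk used a tooth, whose line is held by every user. By (10), each user's gradient $\nabla f_j$ is the average of that user's $\nabla h_\nu$ over a disc $B$ of radius at most $\rho_0$ around $w$.

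Call a user *clean* if they hold no nearby position. It suffices to find one unit vector $v$ such that $\langle\nabla h_\nu,v\rangle\ge1/4$ on $B$ for every clean user. Then $\|\nabla F_j\|\ge\frac14(1-\varphi_j)-26\varphi_j$.

**Case 1: $\|w-c\|_\infty\le1/4$ for a tooth $c$.** Since the walk exits, $\|w-c\|\ge3r_0/4$. So (9) holds on $B$. Take $v=v_t(w-c)$. On $B$, we have $\|v_t(u-c)-v\|\le2\rho_0/\|w-c\|\le8/3000$. The inner product is thus at least $\frac13-26\cdot\frac8{3000}>\frac14$.

In the remaining cases, $w$ is farther than $1/4$ from every tooth in the maximum norm. A clean user then has $h_\nu=g_\nu$ on $B$, since any term of (2) that meets $B$ would be centered at a tooth. We take $v$ to be a signed coordinate vector.

**Case 2: $|w_{\ell'}-p|\le1/4$ for a position $p$ announced in coordinate $\ell'$.** Then $M_\ell\ge2$ on $B$, and $w_\ell$ is farther than $1/4$ from $\{2,\dots,2W\}$. If $2<w_\ell<2W$, then $\sigma'(u_\ell)=\pm1$ is constant on $B$, and (5) gives $\sigma'(u_\ell)s_\ell\partial_\ell g\ge1$. Otherwise (6) supplies a common direction.

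**Case 3: $w$ is farther than $1/4$ from every announced line.** By symmetry, assume that coordinate 2 has a single announced position $p$. Then $a_2=p$ for all users.

Suppose $|w_1-p'|<15/16$ for some $p'$ announced in coordinate 1. Then $M_1\ge4$, and $\sigma'(u_1)=\pm1$ is constant on $B$. So $\sigma'(u_1)s_1\partial_1g\ge3$.

Otherwise, a clean user has $\psi_{H_1}(u_1)\le1/8$ on $B$. Let $\eta=\mathrm{sgn}(w_2-p)$. For a clean user, $\psi_{H_2}(u_2)>0$ on $B$ only when $|u_2-p|<1$, and there $\sigma'(u_2)=\eta$. So (5) gives $\eta s_2\partial_2g\ge1-4\psi_{H_1}(u_1)\ge1/2$. ∎

### B.2 Fingerprinting Along the Walk

*Proof of Lemma 5.* Condition on the planted positions and on all sets $H_\ell$. The remaining randomness consists of the independent clocks and the algorithm's coins.

*Scores at one node.* Write $k=lN+r$, with $0\le l\le2$ and $0\le r<N$. Let $E_{i,k}$ be the event that, among users other than $i$, exactly $r$ have clock value $l+1$ and the rest have value $l$. Put $x_k=(r+1)\mu_{k+1}$ and $y_k=(N-r)\mu_k$, and define

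$$\phi_{i,k}(\tau)=\mathbf 1_{E_{i,k}}\Big(\frac{\mathbf 1\{\tau_i=l+1\}}{x_k}-\frac{\mathbf 1\{\tau_i=l\}}{y_k}\Big).$$

Counting users gives

$$\sum_i\phi_{i,k}(\tau)=\frac{\mathbf 1\{|\tau|=k+1\}}{\mu_{k+1}}-\frac{\mathbf 1\{|\tau|=k\}}{\mu_k}.\tag{11}$$

Condition on values of the other entries that satisfy $E_{i,k}$. The probabilities of $\tau_i=l+1$ and $\tau_i=l$ are then in the ratio

$$\frac{\mu_{k+1}}{\binom N{r+1}}:\frac{\mu_k}{\binom Nr}=x_k:y_k.$$

So $\phi_{i,k}$ has conditional mean zero and conditional second moment at most $1/(x_ky_k)$. By (3),

$$x_k\ge\frac1{20}\sqrt{\frac{r+1}{2(N-r)}},\qquad y_k\ge\frac1{20}\sqrt{\frac{N-r}{2(r+1)}}.$$

For fixed $i$, at most two of the events $E_{i,k}$ hold at once. Hence, given the other users' entries, every signed sum $\sum_k\pm\phi_{i,k}$ has mean zero, second moment at most $3200$, and absolute value at most $60\sqrt N$.

*Scores along the walks.* For a leaf $\lambda$ and a proper ancestor $\nu$ with clock $\tau^\nu$, let

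$$G_{\lambda,\nu}(k)=\mathbb P\big[\text{the walk of }\bar w\text{ reaches }\lambda\ \big|\ |\tau^\nu|=k\big].$$

Let $\eta_{\lambda,\nu,k}$ be the sign of $G_{\lambda,\nu}(k+1)-G_{\lambda,\nu}(k)$. These signs do not depend on the realized clocks. Define

$$Z_i(w)=\sum_{\lambda\text{ reached by }w}\ \sum_{\nu\prec\lambda}\ \sum_k\eta_{\lambda,\nu,k}\,\phi_{i,k}(\tau^\nu).$$

By (11),

$$\sum_i\mathbb EZ_i(\bar w)=\sum_\lambda\sum_{\nu\prec\lambda}\sum_k|G_{\lambda,\nu}(k+1)-G_{\lambda,\nu}(k)|.\tag{12}$$

Suppose the path to $\lambda$ leaves $\nu$ through $c$. One of the four signpost pairs differs from $c$ in both coordinates. So for some $k^*\in\{0,N,2N,3N\}$, the point $c$ is not a tooth when $|\tau^\nu|=k^*$. Since $\mu_{k^*}\ge1/8$, the innermost sum in (12) is at least

$$\max_kG_{\lambda,\nu}(k)-G_{\lambda,\nu}(k^*)\ge\mathbb P[\lambda\text{ reached}]-8\,\mathbb P[\lambda\text{ reached and its walk exits}].$$

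Let $\beta$ be the expected fraction of walks that exit. Every walk that does not exit reaches a leaf, so

$$\sum_i\mathbb EZ_i(\bar w)\ge mD(1-8\beta).$$

*Privacy.* Given the other users' clock entries, $\mathcal A(S^{(i)})$ is independent of user $i$'s entries. Those entries are also independent across nodes. Thus $\mathbb E|Z_i(\mathcal A(S^{(i)}))|\le\sqrt{3200mD}$. Applying (1) to $|Z_i|$ for each realization of the clocks gives

$$\sum_i\mathbb EZ_i(\bar w)\le160N\sqrt{mD}+60\delta'N^{3/2}mD\le\frac{mD}2.$$

The last step uses $mD\ge(640N)^2$ and $N\ge10^6$. Therefore $\beta\ge1/16$. ∎

### B.3 Unannounced Lines Stay Hidden

*Proof of Lemma 6.* We treat nearby positions separately according to whether they are planted.

*Positions that are not planted.* Let $U(w)$ collect the nearby positions, over all $m$ walks, that are not planted. Then $|U(w)|\le4m$, and $U(w)$ depends only on $w$, the clocks and the planted positions. Let $X_i(w)$ count those held by user $i$, and put

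$$\Pi(w)=\sum_{p\in U(w)}q_p,\qquad\xi=\frac1N\sum_i\mathbb EX_i(\bar w),\qquad t=1+\frac b{2N}.$$

At $w=\mathcal A(S^{(i)})$, condition on everything except which of the non-planted positions user $i$ holds. Then $X_i$ has mean $\Pi$ and variance at most $\Pi$. The inequality $(z-a)_+\le z^2/(4a)$ gives

$$\mathbb E(X_i-t\Pi)_+\le\frac1{4(t-1)}=\frac N{2b}.$$

By (1),

$$\xi\le t\,\mathbb E\Pi(\bar w)+\frac{eN}{2b}+4m\delta'.$$

Now condition on the dataset, the clocks and the planted positions. A non-planted position held by $k$ users has $\mathbb Eq_p=(k+1)/(N+b+1)$, and $\bar w$ is conditionally independent of $q_p$. Hence $\mathbb E\Pi(\bar w)\le(N\xi+4m)/(N+b)$. Substituting and rearranging,

$$\xi\le2\Big(1+\frac Nb\Big)\Big(\frac{4m}N+\frac{eN}{2b}+4m\delta'\Big)\le4\sqrt m\cdot\frac{10\sqrt m}Q=\frac{40m}Q.$$

Here we used $N\ge Q\sqrt m$, $N/b\le\sqrt m/Q$ and $\delta'\le1/N$.

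*Planted positions.* A non-planted position is held by all users with probability $\omega=\binom{N+b}b^{-1}$, and $\omega W=QmD\sqrt W$. By a Chernoff bound, a given node and coordinate has fewer than $Q$ such positions with probability at most $\exp(-QmD\sqrt W/16)$. There are at most $2m(2W)^{2D+2}$ node–coordinate pairs. So, except with probability $1/Q$, every pair has at least $Q$ unannounced positions held by all users.

Given the dataset and the clocks, an unannounced planted position is uniform among the unannounced positions held by all users, because each choice has the same likelihood. It is also conditionally independent of $\bar w$. The exit node of a walk is determined by $\bar w$ and the dataset, and it has at most two nearby positions per coordinate. Thus each walk has a planted nearby position with probability at most $4/Q+1/Q$.

Adding the two contributions gives $\frac1m\sum_j\mathbb E\varphi_j\le\xi/m+5/Q\le45/Q$. ∎
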